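# Euclidean random matrix theory: how many skeleton diagrams does Rayleigh scattering require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In three dimensions the cactus approximation to the scalar Euclidean random matrix model gives the self energy a spurious term $k^2z^{1/2}$, which excludes Rayleigh scattering. We ask how many diagrams are needed to remove it. We consider all self-consistent schemes that are exact to first order in the inverse density and sum skeleton diagrams with fixed real weights and full propagators. If the term cancels for every spring function that is a positive sum of Gaussians, the scheme contains at least $F_n/2$ skeletons of each order $n\ge2$, where $F_n$ is the Fibonacci number. Thus no finite scheme of this kind works for all spring functions. Exponentially many diagrams also suffice: for smooth, rapidly decaying, nonnegative spring functions we construct schemes that are exact to any prescribed order, converge at high density and have no $k^2z^{1/2}$ term. Finally, we show that the term appears at third order in the self-consistent theory of Vogel and Fuchs.

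## I. Introduction

Long waves in a disordered solid are expected to be damped according to Rayleigh's law, at a rate proportional to $\omega^4$ in three dimensions. A standard test case is the Euclidean random matrix model [1],

$$
\ddot u_i=-\sum_j t(r_{ij})\,(u_i-u_j), \tag{1}
$$

with independent, uniformly distributed sites of density $\rho$. With one time derivative instead of two, Eq. (1) describes hopping. Both problems are governed by one function $D(z)$, the squared sound velocity at $z=-\omega^2$ or the diffusivity at Laplace frequency $z$. Rayleigh scattering corresponds to a leading non-analyticity $z^{3/2}$ of $D(z)$. A term $z^{1/2}$ corresponds to damping proportional to $\omega^2$.

The cactus approximation [2] puts the full propagator into the first-order self energy, and it produces a $z^{1/2}$ term. Ganter and Schirmacher [3] showed that this term is absent from the complete second order in $1/\rho$, and traced it to the diagrams that the cactus omits. Grigera *et al.* [4] reduced the second order to three diagrams and gave a field-theoretic argument for the cancellation at all orders. They also pointed out a legitimate term $k^4z^{1/2}$, which does not enter $D(z)$.

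Several self-consistent theories have since been designed to respect the cancellation. Those of Refs. [5, 6] use approximations other than a selection of diagrams, and our results do not bear on them. Vogel and Fuchs [7] summed an infinite class of diagrams containing the whole second order, and argued that it gives Rayleigh damping.

This leaves the question of whether the calculation of Ref. [3], or its extension to some higher order, can be made self-consistent without losing the cancellation. We study the schemes that sum skeleton diagrams with fixed weights and full propagators and are exact at first order. We work in $d=3$ with nonnegative Schwartz spring functions and, as in Ref. [3], let $k\to0$ before $z\to0$.

We show that a scheme without a $z^{1/2}$ term for all positive sums of Gaussians contains exponentially many skeletons at every order (Theorem 1). We then construct schemes without this term that have only exponentially many diagrams, whereas the full expansion has at least $n!$ at order $n$ (Theorem 2). Finally we find a nonzero $z^{1/2}$ term at third order in two specific theories. One is the self-consistent version of Ref. [3] with Gaussian springs. The other is the theory of Ref. [7], with any spring function in our class.

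## II. Formalism

A *spring function* is a radial Schwartz function $t\ge0$ on $\mathbb R^3$, normalized by $\hat t(0)=1$. It is a *Gaussian mixture* if it is a finite positive combination of centred Gaussians. Measuring $z$ and the self energy in units of $\rho$, we write

$$
\epsilon(k)=1-\hat t(k)=D_0k^2+O(k^4),\qquad G_0=\frac1{z+\epsilon},\qquad G=\frac1{z+\epsilon-\Sigma},
$$

$$
D(z)=D_0-\lim_{k\to0}\Sigma(k,z)/k^2 .
$$

We take $0\le z\le1$, and $dq$ stands for $d^3q/(2\pi)^3$.

In the high-density expansion [2–4], each matrix factor is a step along a bond between the site of a walker and another site. The walker either crosses the bond (off-diagonal element, factor $+t$) or stays (diagonal element, factor $-t$). A step *reaches* the end of the bond not occupied before it, and *leaves behind* the end not occupied after it.

If a site left behind is reached again, we join the step that leaves it to the next step that reaches it by a *chord*. Each chord costs a factor $1/\rho$. We mark its opening by a letter $C$ and its closing by a letter $A$. One step can close a chord and open another. The steps without a letter sum to $G_0$. This leads to the following rules, whose vertices are those of Ref. [4].

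- A *diagram* $X$ of order $n=|X|$ is a word of $n$ letters $C$ and $n$ letters $A$, its *shape*, together with a pairing of each $A$ with an earlier $C$. In addition, some adjacent pairs $AC$ are *glued* into a single step, written $S$.
- The *vertices* are the glued pairs and the unglued letters. The *lines* are the gaps between consecutive vertices. The *height* of a line is the number of chords above it. Irreducibility means that all heights are at least one, and we always require this.
- Chord $a$ carries momentum $q_a$. A line carries $p=k-\sum q_a$, summed over the chords above it, and has the factor $G_0(p)$.
- A vertex with incoming momentum $p$ that closes $a$ and opens $c$ has the factor

$$
\hat t(p-q_c)-\hat t(q_a-q_c), \tag{2}
$$

where the momentum of an absent chord is zero. The two terms correspond to crossing and staying.

Integration over the chord momenta gives $\Sigma_X(k,z)$, and the full expansion is $\sum_X\rho^{-|X|}\Sigma_X$. The first order is $CA$. The second order consists of the nested diagram $C_1C_2A_2A_1$, the crossed diagram $C_1C_2A_1A_2$, and $CSA$.

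An *insertion* is a proper nonempty interval of vertices that no chord leaves. A *skeleton* is a diagram without insertions. Every diagram is, in a unique way, a skeleton with a sequence of diagrams inserted in each line.

A *scheme* assigns to each skeleton a real weight $w(X)$, independent of $t,\rho,k,z$, with $w(CA)=1$. Its self-consistent equation is

$$
\Sigma=\sum_{X\ \mathrm{skeleton}}w(X)\,\rho^{-|X|}\,\Sigma_X[G], \tag{3}
$$

with $G$ in place of $G_0$ on all lines. Iterating (3) gives $\Sigma=\sum_Xw(X)\rho^{-|X|}\Sigma_X$ over all diagrams, where $w$ is extended multiplicatively over insertions. By the solution of a scheme we mean this series. The cactus approximation keeps only the skeleton $CA$.

## III. Single diagrams: the $z^{1/2}$ term

The first and last vertices vanish linearly in $k$. Hence

$$
\sigma_X(z):=\lim_{k\to0}\frac{\Sigma_X(k,z)}{k^2}=\int I_X\prod_{\text{lines }j}\bigl[1-\theta(p_j)\bigr],\qquad \theta(p)=\frac z{z+\epsilon(p)} . \tag{4}
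$$

Here $I_X$ is the integrand at $k=z=0$, with the two end vertices replaced by $\frac13\nabla\hat t(q_{\rm first})\cdot\nabla\hat t(q_{\rm last})$.

### A. Bounds

Put $\mu(p)=\min(1,|p|)$ and $\phi(p)=(1+|p|)^{-4}$. To the vertex (2) assign $\Phi=\phi(p-q_c)+\phi(q_a-q_c)$. Below, $K$ denotes constants depending only on $t$.

We have $1/\epsilon\le K/\mu^2$. An unglued $C$ is bounded by $K\mu(p_{\rm in})\Phi^{1/2}$, an unglued $A$ by $K\mu(p_{\rm out})\Phi^{1/2}$, and an $S$ by $K\Phi$. So a line retains one factor $1/\mu$ if the letter on its left is $C$, and one if the letter on its right is $A$. This gives

$$
|I_X|\le K^nU_CU_A,\qquad U_C^2=\prod_{\text{letters }C}\frac{\Phi}{\mu(p_{\rm out})^2},\qquad U_A^2=\prod_{\text{letters }A}\frac{\Phi}{\mu(p_{\rm in})^2}. \tag{5}
$$

The integrand of $\Sigma_X(k,z)$ obeys the same bound with an extra factor $\mu(k)^2$.

The factor of $U_C^2$ belonging to a chord depends only on its momentum and on those of chords opened earlier. We can therefore integrate from the last chord to the first, using

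$$
\int\frac{\phi(q-u_1)}{\mu(q-u_2)^2}\,dq\le K,\qquad \int\frac{\phi(q-u_1)}{\mu(q-u_2)^2}\,\theta(q-u_3)\,dq\le K\sqrt z, \tag{6}
$$

uniformly in the $u_i$. For the second bound, use $\theta\le Kz/(z+\mu^2)$ and split according to which of $u_2,u_3$ is closer to $q$. For fixed $u_2\ne u_3$ the second integral is $O(z)$.

The factor $U_A$ is treated in the reverse order. The Cauchy–Schwarz inequality now gives

$$
|\Sigma_X(k,z)|\le K^n\mu(k)^2,\qquad |\sigma_X(z)-\sigma_X(0)|\le K^n\sqrt z . \tag{7}
$$

### B. The coefficient

Call a line $\ell$ a *peak* if it has a letter $C$ on its left and a letter $A$ on its right. No other line has the same set of chords above it. Define

$$
B(X,\ell)=\int(2\pi)^3\delta(p_\ell)\,\epsilon(p_\ell)\,I_X .
$$

Group the lines of $X$ into classes with the same chords above them, and hence the same momentum $p$. Let $c$ be the chord opened last among those above a given class.

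Suppose that no line of the class follows a letter $C$. In the $q_c$ integral we then have $u_2\ne u_3$ almost everywhere, so $\int U_C^2\theta(p)=o(\sqrt z)$ by dominated convergence. Two classes that both have a line following a $C$ have different chords $c$, so for them $\int U_C^2\theta(p)\theta(p')=O(z)$. The mirror statements hold for $U_A$.

By Cauchy–Schwarz, the order $\sqrt z$ of (4) is therefore a sum over single classes that begin after a $C$ and end before an $A$. Such a class is a peak $\ell$ of a diagram $X_0$ into which $\nu\ge0$ diagrams $Y_1,\dots,Y_\nu$ have been inserted.

Integrate $\epsilon(p)I_X$ at fixed $p$. As $p\to0$ the result tends to $B(X_0,\ell)\prod_i\sigma_{Y_i}(0)/D_0$. The limit can be taken inside the integrals because the majorants (5), without the factor for $\ell$, are bounded in $L^{5/4}$ and have uniformly small tails for $|p|\le1$. Substituting $p=\sqrt z\,u$, we obtain

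$$
\lim_{z\to0}\frac{\sigma_X(z)-\sigma_X(0)}{\sqrt z}=\sum_{\text{such classes}}\kappa_\nu\,B(X_0,\ell)\prod_{i=1}^\nu\frac{\sigma_{Y_i}(0)}{D_0}, \tag{8}
$$

where

$$
\kappa_\nu=\int\frac{du}{D_0u^2}\left[\Bigl(\frac{D_0u^2}{1+D_0u^2}\Bigr)^{\nu+1}-1\right],\qquad \sum_\nu\kappa_\nu x^\nu=-\frac{1}{4\pi[D_0(1-x)]^{3/2}} .
$$

In a scheme the weights are multiplicative, so the insertions can be summed. Order by order in $1/\rho$,

$$
D(z)=D(0)+\frac{\sum_n\rho^{-n}B_n}{4\pi D(0)^{3/2}}\,\sqrt z+o(\sqrt z),\qquad B_n=\sum_{|X|=n}\ \sum_{\text{peaks }\ell}w(X)B(X,\ell). \tag{9}
$$

Thus the $z^{1/2}$ term vanishes through a given order exactly when the $B_n$ do.

Suppose that $\sum_{|X|=n}|w(X)|$ grows at most exponentially. By (7), the series then converges for large $\rho$, solves (3), and satisfies (9) at fixed $\rho$. This applies to every scheme with finitely many skeletons. Indeed, the generating function of $|w|$ satisfies
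$$f(x)=\sum_{X\ \rm skeleton}|w(X)|\,x^{|X|}(1-f(x))^{-\#\text{lines}},$$
so it is analytic at $0$ by the implicit function theorem.

### C. Two moves

A peak of height one has $B=0$. The chord above it has zero momentum, so the vertex on its left is either $\nabla\hat t(0)$ or $\hat t(q_a)-\hat t(q_a)$.

At a higher peak, define a move $L$ on the two letters to its left:

- if they are $CC$, exchange the two chord ends;
- if they are $AC$, glue them if they are unglued, and unglue them if they are glued.

Let $R$ be the mirror move on the right. These are commuting involutions that preserve the shape. We claim that

$$
B(LX,\ell)=-B(X,\ell)=B(RX,\ell). \tag{10}
$$

Let an unglued $C$ open the chord $b$ just before $\ell$. At $p_\ell=0$ its factor is $\epsilon(q_b)$, which cancels the preceding propagator. The preceding vertex, closing $a$ and opening $c$, has the factor

$$
\hat t(q_a-q_b)-\hat t(q_a-q_c).
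$$

If $c$ is present, this is odd under the exchange of $b$ and $c$. So is the factor $\nabla\hat t(q_c)$ of a first vertex, for which $q_c=-q_b$. If $c$ is absent, the factor is minus that of the glued vertex, which is $\hat t(q_a)-\hat t(q_a-q_b)$. Nothing else in the integrand changes, and (10) follows.

For the nested and crossed diagrams, (10) is the known second-order cancellation [3, 4]. In a general scheme it gives $B_1=0$ and

$$
B_2=\bigl[1-w(C_1C_2A_1A_2)\bigr]\,\tfrac13\int|\nabla\hat t|^2\,dq . \tag{11}
$$

## IV. Necessary diagrams

The condition $B_n=0$ is one equation for each spring function, and it involves all diagrams of order $n$. To obtain a lower bound we must exclude cancellations between unrelated diagrams. We do this by extracting from it a relation among just four weights.

A skeleton and its mirror image have the same value $\Sigma_X[G]$. Averaging their weights does not change (3), so we assume for now that $w$ is mirror symmetric.

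A *block* is a maximal set of vertices connected by chords. Let $X$ be a skeleton of order $n\ge2$ with vertices $1,\dots,m$. Call the line between $j$ and $j+1$ *admissible* if

- vertex $j$ is the first member of a two-vertex block $\{j,h\}$, and
- vertex $j+1$ is an unglued $C$ or belongs to a two-vertex block.

Since $X$ is a skeleton, $h\ge j+2$. Let $X^+$ be $X$ with $CA$ inserted in an admissible line, and let $L,R$ act at the new peak. We shall prove that if $B_{n+2}=0$ for all Gaussian mixtures, then

$$
\Delta:=w(X^+)-w(LX^+)-w(RX^+)+w(LRX^+)=0 . \tag{12}
$$

### A. From diagrams to walks

Take $\tau(r)=\sum_{i=1}^Ea_ie^{-s_ir^2}$ with $a_i,s_i>0$ and $\hat\tau(0)<\frac12$. Consider the Gaussian mixture

$$
\hat t(p)=[1-\hat\tau(0)]\,e^{-\Lambda^2p^2}+\hat\tau(p),\qquad \Lambda\to\infty .
$$

The bounds on lines and inner vertices in Sec. III A hold uniformly in $\Lambda\ge1$ when $\mu(p)$ is replaced by $\mu(\Lambda p)\ge\mu(p)$. The part of an end vertex that comes from $e^{-\Lambda^2q^2}$ drops out in the limit, because
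$$\int|\nabla e^{-\Lambda^2q^2}|^2\mu(\Lambda q)^{-2}\,dq=O(1/\Lambda).$$
Dominated convergence applies to the rest.

In the limit, therefore, $\hat t$ is replaced by $\hat\tau$ in each $B(X',\ell)$ with a peak of height at least two. The only exception is the term $\hat t(0)=1$ of an unglued vertex next to $\ell$. The propagators become $\sum_{i\ge0}\hat\tau^i$. Thus $B_{n+2}$ becomes a convergent power series in the $a_i$, and all its coefficients vanish.

Write a term of this series in position space. The line $\ell$ is a constant there. Reading the diagram from both ends towards $\ell$ gives two walks, which together use each edge of a connected multigraph exactly once. Each edge carries a factor $\tau$. The exceptional term $\hat t(0)$ draws no edge, and attaches its chord to the final position of the walker.

Precisely, a *walk* is a nonempty sequence of distinct edges $e_1,e_2,\dots$ with positions $u_i\in e_i$ such that $u_{i-1}\in e_i$. It has a factor $-1$ for each $i\ge2$ with $u_i=u_{i-1}$. The first edges $e,e'$ of the two walks, oriented towards their first positions, carry the extra factor $\frac13\mathbf r_e\cdot\mathbf r_{e'}$.

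Conversely, let two walks use each edge of a simple 2-connected graph exactly once. The letters of the left walk can be read off as follows.

- A step has an $A$ if it reaches a site touched earlier by this walk.
- A step has a $C$ if the site it leaves behind is touched later by this walk, or is touched by the other walk.
- The final position adds an unglued $C$ if the other walk touches it.

The right walk is the mirror image. Since there is no cut vertex, the resulting diagram is irreducible and $\ell$ has height at least two. Its order is the number of edges minus the number of sites plus two. The pair comes from exactly one term if $\ell$ is a peak, and from none otherwise.

Let a walk with at least two edges take its last edge $xy$ from the position $x$. Consider the conditions

- $(\alpha)$ the same walk touched $y$ earlier;
- $(\beta)$ the other walk touches $x$;
- $(\gamma)$ the other walk touches $y$.

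Since $y$ has degree at least two, $(\alpha)$ or $(\gamma)$ holds. For the left walk, the last step and the final position together produce an $A$ for $(\alpha)$, and a $C$ for each of $(\beta)$ and $(\gamma)$.

If only $(\alpha)$ holds, $\ell$ is not a peak. If only $(\gamma)$ holds, the two choices of final position give the same diagram with opposite signs, and they cancel. If at least two conditions hold, we call the walk *essential*. Changing its final position then exchanges two letters $C$, or glues or unglues $AC$. This is the move $L$, or $R$ for the right walk.

We also count walks with one edge as essential. Only pairs of essential walks need to be kept.

### B. A test graph

Construct a graph $\Gamma$ from $X$ as follows.

- Place sites $x_1,\dots,x_m$ on a cycle. Join $x_j$ to $x_{j+1}$ by one edge $g$, and each other $x_i$ with $i<m$ to $x_{i+1}$ by a path of three edges.
- Close the cycle by a *root* path $x_m=v_0,v_1,\dots,v_\lambda=x_1$, with $\lambda\ge8$. The root and the three-edge paths are called *long*.
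- Join $x_j$ to $x_h$ by one edge $f$.
- For every other block add a *hub*, joined by a *spoke* to each $x_i$ in the block. Let $f'$ be the spoke at $x_{j+1}$.

Every $x_i$ has degree three, and pairs of walks on $\Gamma$ have order $n+2$.

Suppressing the sites of degree two turns $\Gamma$ into a simple 3-connected graph. To see this, note that no proper arc of $x_1,\dots,x_m$ is a union of blocks, because $X$ is a skeleton. This excludes parallel edges. Removing two sites can disconnect the graph only if both lie on the cycle and no block meets both remaining arcs. But then the blocks meeting one of these arcs would together form a proper arc.

We now isolate $\Gamma$ by varying the spring function, in the spirit of the independence theorems for subgraph counts [8]. Let $E$ be the number of edges of $\Gamma$, and take the coefficient of $a_1\cdots a_E$. It is a sum over graphs with edges labelled $1,\dots,E$, and over pairs of walks on them. Up to a common constant, the Gaussian integral for a pair is

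$$
\mathcal K(s)^{-3/2}\;\xi_e^{\mathsf T}\mathcal L_s^{-1}\xi_{e'} . \tag{13}
$$

Here $\mathcal L_s$ is the graph Laplacian with conductances $s_i$ and one site fixed, and $\xi_e$ is the oriented incidence vector of $e$. By Kirchhoff's theorem, $\mathcal K=\det\mathcal L_s=\sum_T\prod_{i\in T}s_i$, summed over spanning trees.

These polynomials are multilinear, hence square-free, and distinct ones are not proportional. Their square roots are therefore linearly independent over the rational functions. Consequently the terms with $\mathcal K=\mathcal K_\Gamma$ sum to zero by themselves.

Whitney's theorem [9] states that a connected graph with the same spanning trees as a 2-connected graph is obtained from it by twists at two-vertex cuts. In a subdivision of a simple 3-connected graph, such a twist only reverses part of a subdivided edge. So the graphs in question are $\Gamma$ itself, with the labels permuted within each subdivided edge.

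Set $s_i=1$ for two labels of the root, and let all other $s_i\to\infty$. Only the segment between the two chosen edges can then move. The last factor of (13) tends to $\pm\frac12$ if these edges are $e$ and $e'$, with the plus sign for opposite orientations along the root. Otherwise it tends to zero. The permutations place the two labels on every pair of root edges equally often. We obtain

$$
Z_\lambda:=\sum\pm\,w(\text{diagram of the pair})=0 . \tag{14}
$$

The sum runs over essential pairs on $\Gamma$ whose first edges both lie in the root. The sign is that of the two walks times the orientation sign.

### C. The walks on the test graph

Say that consecutive edges of a walk are *linked* at their common site. Call an edge *interior* if both its ends have degree two. An interior edge cannot end an essential walk of length at least two, since $(\beta)$ fails and only one of $(\alpha),(\gamma)$ holds. Hence:

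**(I)** An interior edge is linked at both ends unless it is a first edge.

Two cases arise in (14).

#### There is a link at each of $v_3,\dots,v_{\lambda-3}$

One walk runs straight through this part of the root. Lengthening it changes neither the diagram nor the sign. The total contribution of these pairs is independent of $\lambda$.

#### There is no link at some $v_i$, $3\le i\le\lambda-3$

By (I), the two edges at $v_i$ are the two first edges. Neither walk stops after one edge, since the next edge of the root would then be a third first edge. So the walks leave $v_i$ in opposite directions. Let walk 1 be the one heading for $x_1$.

By (I), each end edge of a long path is linked at its site of degree two. At its other end it has exactly one link, unless it is a last edge. If it is a last edge, $(\beta)$ fails, so $(\alpha)$ and $(\gamma)$ both hold. Hence:

**(II)** If a walk ends with the edge of a long path arriving at $x_r$, the other two edges at $x_r$ belong to different walks. In particular there is no link at $x_r$.

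For $r\ne j,j+1$, two long paths meet at $x_r$. If one of them ended a walk, then by (II) the second would end the other walk. Applying (II) to both, the third edge at $x_r$ could belong to neither walk. Thus the two long paths are linked at $x_r$, either to each other or both to the third edge. In both cases the walker stays on the cycle.

It follows that walk 1 runs forwards to $x_j$, and walk 2 runs backwards to $x_{j+1}$. Walk 1 has not yet used $g$ or $f$, and walk 2 has not yet used $g$ or $f'$. By (II), both must continue. Further links are possible only at $x_j$, at $x_{j+1}$, and at the hub of $f'$.

Walk 2 now owns two edges at $x_{j+1}$, so walk 1 has no link there. Its last edge is therefore $g$ or $f$, taken from $x_j$. Condition $(\alpha)$ fails for this edge, so $(\beta)$ holds. Thus walk 1 owns exactly one of $g,f$. Walk 2 owns the other one, and it owns $f'$.

By admissibility, the hub of $f'$ cannot both have three or more spokes and be touched by walk 1. The possibilities for the last edge of walk 2 are as follows.

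- *It is $g$.* Then $(\alpha)$ and $(\beta)$ both fail, so the walk is not essential.
- *It is a further spoke, taken from the hub.* Only one of $(\alpha),(\gamma)$ holds. Condition $(\beta)$ would need a third spoke owned by walk 1, which is excluded.
- *It is $f'$, and walk 2 also owns $g$.* Then $(\beta)$ fails. Conditions $(\alpha)$ and $(\gamma)$ would need two further spokes, one owned by walk 1, which is again excluded.
- *It is $f'$, and walk 1 ends with $g$.* Then both walks are essential.

Only the last possibility survives. In it, $f$ and all remaining spokes are used from the cycle without crossing. The pair is thus determined up to its two final positions.

#### Added together

If both final positions are $x_{j+1}$, the diagram is $CA$ with $X^+$ inserted in its line. Its outer chord comes from the site $v_i$, and its weight is $w(X^+)$. The other three choices apply $L$, $R$ and $LR$, with signs $-,-,+$.

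Interchanging the two walks gives the mirror images, and there are $\lambda-5$ choices of $i$. Hence

$$
Z_\lambda=\pm2(\lambda-5)\,\Delta+\text{const},
$$

with the sign and the constant independent of $\lambda$. Since $Z_\lambda=0$ for all $\lambda\ge8$, Eq. (12) is proved.

### D. Counting

The diagrams $LX^+$, $RX^+$ and $LRX^+$ are skeletons. Deleting the new chord from any of them restores $X$. An insertion would therefore consist of the new chord alone, or of all the old letters without it. The first is impossible because the new chord encloses an old letter or is glued to one. The second is impossible because one of its ends lies between old letters.

Since $w(X^+)=w(X)$, Eq. (12) has the following consequence. *If $w(X)\neq0$, then inserting $CA$ in the shape of $X$ at an admissible line gives the shape of another skeleton of nonzero weight.*

If $B_2=0$, the crossed diagram has weight one by (11). In a skeleton of shape $C^NA^N$ all blocks have two vertices, so the middle line is admissible. This gives a skeleton of shape $C^NA^N$ and nonzero weight for each $N\ge2$.

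Starting from this skeleton, choose any $J\subset\{1,\dots,N-1\}$. Apply the rule after vertex $j$ for each $j\in J$, in decreasing order. After the operation at $j$, the first $j$ vertices are still unglued letters $C$, and the first $j-1$ still lie in two-vertex blocks. So the next line to be used is admissible.

We obtain all the shapes

$$
W_1\cdots W_{N-1}\,C\,A^N,\qquad W_i\in\{C,\ CCA\}.
$$

They are distinct. Those of order $n$ correspond to the compositions of $n-1$ into parts 1 and 2. Their number is the Fibonacci number $F_n$, with $F_1=F_2=1$. To reach order $n$ we have used only $B_2,\dots,B_{n+1}$. Undoing the mirror symmetrization loses at most a factor two. We have proved:

**Theorem 1.** *Let $n\ge2$. Suppose that in a scheme (3) the $z^{1/2}$ term of $D(z)$ vanishes through order $\rho^{-(n+1)}$ for every Gaussian mixture. Then at least $F_n/2$ skeletons of order $n$ have nonzero weight, and one of them has shape $C^nA^n$.*

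If a scheme has no skeleton beyond order $N$, some $B_n$ with $n\le N+2$ is thus nonzero for some Gaussian mixture. This $B_n$ is real analytic in the parameters of the mixture, since (5) persists under small complex changes of them. Together with (9) this gives:

**Corollary.** *For each scheme with finitely many skeletons there is an $M_0$ with the following property. For $M\ge M_0$, almost every mixture of $M$ Gaussians, and all sufficiently large $\rho$ (depending on the mixture), $D(z)-D(0)\sim a\sqrt z$ with $a\ne0$.*

## V. Sufficient diagrams

By (10), all $B_n$ vanish if $w(LX)=w(X)$ at every peak of height at least two. We now construct such weights with small support.

Forget the gluing. Call a chord *short* if it encloses nothing, or a single letter $C$. Fix $N\ge2$, and call a chord diagram *$N$-simple* if repeated deletion of short chords can reduce it to at most $N$ chords. A short chord stays short when other chords are deleted. Hence adding or deleting a short chord does not affect $N$-simplicity.

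Split the chords of $X$ into the connected components of their crossing relation. Set $w_N(X)=1$ if each component, taken by itself, is $N$-simple. Set $w_N(X)=0$ otherwise.

#### Self-consistency

The chords of an insertion cross no other chords. So $w_N$ is multiplicative and defines a scheme. It contains every diagram of order at most $N$.

#### Invariance under $L$

Gluing does not affect $w_N$. It remains to consider the exchange $C_cC_bA_e\to C_bC_cA_e$, which changes only whether $b$ and $c$ cross.

If $e=b$, the isolated chord $b$ becomes a short chord in the component of $c$, and $w_N$ is unchanged. The case $e=c$ is the inverse of this.

Otherwise $b$ and $c$ both cross $e$, before and after the exchange, so the components are the same. None of these three chords is short while all three are present, so none is ever deleted. Whether any other chord is short does not depend on the exchange. Again $w_N$ is unchanged.

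#### Number of diagrams

Let $w_N(X)=1$, and consider the chords that open inside a chord $e$ and close after it. They lie in the component of $e$, and they are not short while $e$ is present. If $e$ is eventually deleted, there is at most one of them. If $e$ survives, they survive too, and there are at most $N-1$.

So each $A$ closes one of the $N$ most recently opened chords that are still open. There are at most $4^n$ shapes, $N^n$ pairings for each shape, and $2^n$ gluings. With (7) and (9) we have proved:

**Theorem 2.** *For each $N\ge2$, the scheme $w_N$ is exact through order $\rho^{-N}$ and has at most $(8N)^n$ diagrams of order $n$. For every spring function and all sufficiently large $\rho$, its series converges uniformly in $k$ and in $0\le z\le1$, and $D(z)=D(0)+o(\sqrt z)$.*

For $N=2$ the scheme consists exactly of the diagrams in which each $A$ closes one of the two latest open chords. (In such a diagram the first $A$ closes a short chord, and deleting it preserves the property.) It can therefore be summed by a closed equation.

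Let $\mathsf C,\mathsf A,\mathsf S$ be the vertices (2), acting on the latest chord, and let $P$ exchange the two latest chords. Let $\mathcal G$ propagate the walker together with the latest chord. Decomposing a word into its excursions above the initial height gives

$$
\Sigma=\mathsf A\,\mathcal G\,(\rho-\mathsf S\mathcal G)^{-1}\mathsf C,\qquad
\mathcal G^{-1}=G_0^{-1}-\mathsf A\,\mathcal E\,(\rho-\mathsf S\mathcal E)^{-1}\mathsf C,\qquad \mathcal E=(1+P)\,\mathcal G .
$$

In $\mathcal E$, the propagator $\mathcal G$ acts on the newer of the two chords. Dropping $P$ and $\mathsf S$ gives back the cactus equation.

## VI. Third-order diagrams: $B_3$

We write $\epsilon_1,\epsilon_2,\epsilon_{12}$ for $\epsilon$ at $q_1,q_2,q_1+q_2$. By Sec. III C, the peak of a $CA$ inserted in a line contributes the original integral with the propagator of that line replaced by $1$.

### A. The self-consistent second order

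Give weight one to $CA$, the crossed diagram and $CSA$, and weight zero to all other skeletons. This makes the complete second order self-consistent.

At third order, the four diagrams with outer skeleton $CA$ cancel in pairs by (10). What remains is the crossed diagram or $CSA$, with one insertion. The original peak of the crossed diagram and the peaks of the insertions give, respectively, the two terms of

$$
3B_3=-2\int\frac{|\nabla\epsilon|^2\,\Sigma_{CA}(q,0)}{\epsilon(q)}\,dq+\iint\nabla\epsilon_1\!\cdot\!\nabla\epsilon_2\left[\frac{\epsilon_{12}^2}{\epsilon_1\epsilon_2}+\frac{\epsilon_1+\epsilon_2}{\epsilon_{12}}-\frac{2\epsilon_{12}}{\epsilon_1}-\frac{2\epsilon_{12}}{\epsilon_2}\right].
$$

Here we have used $q_2\to-q_2$ to combine terms and to discard odd ones. The first term is negative, since $\Sigma_{CA}>0$.

Let $t_n$ be the $n$-fold convolution of $t$, and put $u=\sum_{n\ge1}t_n/n$ and $v=\sum_{n\ge1}t_n$. In position space the second term is

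$$
-\int r^2\left[4ut^2+(2t-t_2)(tv-u^2)\right]d^3r .
$$

For $\hat t=e^{-p^2/2}$ we have $\int r^2t_at_bt_c\,d^3r=3(2\pi)^{-3}abc\,(ab+bc+ca)^{-5/2}$. The second term is then $-3(2\pi)^{-3}$ times

$$
\sum_{n\ge1}\left[\frac{2n+4}{(2n+1)^{5/2}}-\frac{2n}{(3n+2)^{5/2}}\right]-\sum_{a,b\ge1}\left[\frac2{(ab+a+b)^{5/2}}-\frac2{(ab+2a+2b)^{5/2}}\right].
$$

The first sum has positive terms, and its first three add up to more than $0.53$. Since $ab+a+b\ge\frac34(a+1)(b+1)$, the second sum is less than $2(4/3)^{5/2}[\zeta(5/2)-1]^2<0.48$.

Hence $B_3<0$ for Gaussian springs. The $z^{1/2}$ term returns at third order, with the sign opposite to that of the cactus approximation.

### B. The theory of Vogel and Fuchs

Equation (4) of Ref. [7] sums ladders with three kinds of rung: nested, crossed and $S$. The middle line of the first two kinds is dressed, and the lines between rungs are bare. This is not of the form (3), but Eq. (8) applies to each of its diagrams.

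Through third order a ladder has at most two rungs. The move $L$ on the first rung, or $R$ on the last, exchanges the nested and crossed kinds. So all peaks of height two cancel, including the terms with $\nu=1$ in (8).

Two peaks of height three remain. They belong to the nested and crossed diagrams with $CA$ inserted in the middle line. They give $D(z)$ the term $\rho^{-3}B_3\sqrt z/(4\pi D_0^{3/2})$, with

$$
B_3=\frac16\iint\left|\frac{\epsilon_{12}-\epsilon_2}{\epsilon_1}\nabla\epsilon_1+\frac{\epsilon_{12}-\epsilon_1}{\epsilon_2}\nabla\epsilon_2\right|^2dq_1\,dq_2 .
$$

The integrand is nonzero for small $q_1=q_2\neq0$. Hence $B_3>0$ for every spring function.

The cancellation shown in Ref. [7] concerns the pole of the dressed line at small momentum. The term found here comes from the non-analyticity of that line at finite momentum. It does not appear in the two-loop approximation used there to evaluate the damping.

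## VII. Conclusion

The second-order cancellation of Ref. [3] does not survive the dressing of the propagators, and no finite set of further skeletons restores it for all spring functions. A dressed skeleton creates $z^{1/2}$ terms whose cancellation requires skeletons of the next order. These must be dressed in turn.

For schemes of the form (3) in three dimensions, the least number of skeletons of order $n$ that removes the term for all spring functions grows exponentially. Its growth rate lies between $(1+\sqrt5)/2$ and $16$.

The lower bound does not exclude weights tuned to one particular spring function. Theorem 2 removes the $z^{1/2}$ term, but we have not determined the next non-analytic term of the schemes $w_N$.

## References

[1] M. Mézard, G. Parisi and A. Zee, Nucl. Phys. B **559**, 689 (1999).

[2] V. Martín-Mayor, M. Mézard, G. Parisi and P. Verrocchio, J. Chem. Phys. **114**, 8068 (2001); T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, Phys. Rev. Lett. **87**, 085502 (2001).

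[3] C. Ganter and W. Schirmacher, Philos. Mag. **91**, 1894 (2011), arXiv:1003.2514.

[4] T. S. Grigera, V. Martín-Mayor, G. Parisi, P. Urbani and P. Verrocchio, J. Stat. Mech. P02015 (2011), arXiv:1011.2798.

[5] C. Ganter and W. Schirmacher, Phys. Rev. B **82**, 094205 (2010); W. Schirmacher, V. Folli, C. Ganter and G. Ruocco, J. Phys. A **52**, 464002 (2019).

[6] G. Szamel, *Self-consistent theory for sound propagation in a simple model of a disordered, harmonic solid*, arXiv:2407.13039.

[7] F. Vogel and M. Fuchs, Phys. Rev. Lett. **130**, 236101 (2023), arXiv:2211.10891.

[8] P. Erdős, L. Lovász and J. Spencer, *Strong independence of graphcopy functions*, in Graph Theory and Related Topics (Academic Press, 1979).

[9] H. Whitney, *2-isomorphic graphs*, Amer. J. Math. **55**, 245 (1933).
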